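# How Many Features Can a Robust MAP Prediction Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

De Bock, de Campos and Antonucci showed how to test whether a MAP instantiation survives a simultaneous $\epsilon$-perturbation of all the parameters of a graphical model. We determine how far the rate of predictions that are both correct and robust can be raised by redesigning the model. We consider their two perturbations, for models with factors of arity at most a fixed $r\ge3$ and values in $[0,1]$, in which each feature meets the queried variables in at most one factor. Size, treewidth and state spaces are unrestricted.

The answer depends on an explicit quantity $\lambda=\Theta(\epsilon^{-1}\log\epsilon^{-1})$. If every instance is robust, the largest number of features on which the predicted class can depend is exactly $(r-1)^{\lceil\lambda\rceil-1}$. Our main result allows any fraction of the instances to fail the test. For independent features, the robust predictions then agree, up to any fixed error probability, with a function of $\exp(O(\lambda^2))$ features. A construction based on sorting networks shows that the order $\lambda^2$ is optimal. For features that are independent given a binary label, $\exp(O(\lambda))$ features suffice to match the rate of correct robust predictions up to any fixed error.

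## 1 Introduction

The parameters of a *Bayesian network* (BN) or a *Markov random field* (MRF) are rarely known exactly, so a *maximum a posteriori* (MAP) prediction is more credible when small errors in them cannot change it. De Bock, de Campos and Antonucci [7] gave an exact test for this property under perturbations of all the parameters at once. They found that the largest tolerated perturbation is strongly associated with accuracy, and proposed using it to improve classifiers.

Robustness belongs to the model, however, and two models that issue the same predictions may tolerate very different perturbations. One may therefore hope to make an accurate classifier robust by changing its factors or adding auxiliary variables. This paper establishes the limits of that approach.

Earlier work falls into two groups. The first takes the *model as given*. Chan and Darwiche [6] perturb one parameter, and [7] perturbs all of them. Later papers compute and evaluate such robustness measures for sum-product networks, naive Bayes classifiers and generative forests [8, 9, 13]. Related stability assumptions give guarantees for approximate inference [12]. We know of no earlier bound on the accuracy that the test of [7] can certify when the structure of the model is free.

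The second group concerns stability under changes of the *input*. Tsipras et al. [15] show that adversarial input perturbations prevent the use of weak features. Friedgut [11] proves that Boolean functions of bounded total influence are close to *juntas*, that is, functions of few coordinates. Related results hold for independent sets in graph powers [10] and for $\ell_\infty$-Lipschitz functions on products of connected spaces [3]. These theorems do not apply directly here. Our features are discrete, a robust prediction can change with a single feature, and the classifier is unconstrained on instances that fail the test.

The following example shows the kind of limit that we obtain.

**Example 1.** *The label is the parity of $N$ independent fair bits. Consider BNs with at most two parents per node, in which each bit meets the queried variables in at most one probability table. All tables are contaminated at level $\epsilon=0.2$. For $N=128$, a balanced tree of XOR gates is correct and robust on every instance. Indeed, violating a gate costs a factor $0.2$ and gains at most $0.8^{-7}<5$ along the path to the root. For $N=129$, no such network, however many auxiliary variables it has, is correct and robust on more than half of the instances.*

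Parity is an easy case, because it suffices to compare instances that differ in one bit. In general a model can keep its classes apart by giving up on the instances between them. For independent features, we show that this raises the number of usable features from $\exp(\Theta(\lambda))$ to $\exp(\Theta(\lambda^2))$, and no further.

Section 2 fixes the setting, and Section 3 treats models that are robust everywhere. Section 4 contains the main results, Section 5 discusses the assumptions, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2 Robust Predictions and Certified Accuracy

A model has observed *features* $\mathbf Y=(Y_1,\dots,Y_N)$ and *queried variables* $\mathbf X$, one of which is the class $C$. Every variable has finitely many states, at least two, and occurs in some factor. Given an instance $\mathbf y$, a MAP instantiation maximizes $\prod_f\phi_f(\mathbf x,\mathbf y)$ over $\mathbf x$. As in [7], no variable is summed out.

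Fix $r\ge3$ and put $q:=r-1$. An *$r$-model* is a model in which

1. every factor contains at most $r$ variables and has values in $[0,1]$;
2. every feature occurs in at most one factor that contains a queried variable.

Factors may be repeated, and queried variables may occur in any number of them. Examples are naive Bayes classifiers, hidden Markov models, and MRFs with small cliques and one measurement node per label.

Let $0<\epsilon<1/2$. We use both perturbations of [7].

- The *rectangular* perturbation of an MRF moves each entry by at most $\epsilon$, keeping it nonnegative. The range $[0,1]$ fixes the scale. Put $u(p):=p+\epsilon$ and $\ell(p):=p-\epsilon$.
- The *$\epsilon$-contamination* of a BN mixes each conditional mass function with an arbitrary one, which gets weight $\epsilon$. Put $u(p):=(1-\epsilon)p+\epsilon$ and $\ell(p):=(1-\epsilon)p$.

Unless stated otherwise, our results hold in both cases.

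An instance $\mathbf y$ is *robust* if some $\mathbf x$ is the unique MAP instantiation given $\mathbf y$ in every perturbed model. We then write $\hat c(\mathbf y)$ for the value of $C$ in $\mathbf x$. For a set $U$ of queried variables, let $F(U)$ be the set of factors that contain a member of $U$. Let $D(\mathbf x,\mathbf z)$ be the set of variables on which $\mathbf x$ and $\mathbf z$ differ. By [7, Theorem 2 and Section 4], $\mathbf y$ is robust with MAP instantiation $\mathbf x$ if and only if all the numbers $\ell(\phi_f(\mathbf x,\mathbf y))$ are positive and

$$\prod_{f\in F(D(\mathbf x,\mathbf z))}\frac{u(\phi_f(\mathbf z,\mathbf y))}{\ell(\phi_f(\mathbf x,\mathbf y))}<1\qquad\text{for all }\mathbf z\ne\mathbf x.\tag{1}$$

Our bounds are expressed through

$$\kappa:=\frac{u(1)}{\ell(1)},\qquad \lambda:=\log_\kappa\frac{u(1)}{u(0)},\qquad d:=\lceil\lambda\rceil-1,\qquad \Lambda:=e(q\lambda+1)q^{\lambda}.$$

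We have $\lambda>1$. As $\epsilon\to0$, $\lambda$ is asymptotic to $\epsilon^{-1}\ln\epsilon^{-1}$ for contamination, and to half of that for rectangular perturbations.

A *task* is a joint distribution of $\mathbf Y$ and a true label $T$. It need not be related to the distribution defined by the model. Its *certified accuracy* is

$$\operatorname{cert}_r(\epsilon):=\sup_{r\text{-models}}\Pr[\mathbf Y\text{ is robust and }\hat c(\mathbf Y)=T].$$

For a set $J$ of features, $\operatorname{acc}(J)$ is the best accuracy of any function of $\mathbf Y_J$, with no robustness requirement. For a number $n$, $\operatorname{acc}(n)$ is the maximum of $\operatorname{acc}(J)$ over $|J|\le n$.

## 3 Robustness on Every Instance

When every instance has to pass the test, the limit can be found exactly.

**Theorem 1.**

1. *If every instance of an $r$-model is robust, then $\hat c$ depends on at most $q^d$ features.*
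2. *Every function of at most $q^d$ features equals $\hat c$ for some $r$-model in which every instance is robust.*
3. *If $T$ is the parity of $N$ independent fair bits, then $\operatorname{cert}_r(\epsilon)=1$ for $N\le q^d$, and $\operatorname{cert}_r(\epsilon)=1/2$ otherwise.*

In Example 1 we have $q=2$ and $\lambda\approx7.21$, so $q^d=128$. Part 2 shows that $\operatorname{cert}_r(\epsilon)\ge\operatorname{acc}(q^d)$ for every task. We next ask how much is gained by letting some instances fail.

## 4 Robustness on Part of the Instances

### 4.1 Features That Are Independent Given the Label

For data that satisfy the naive Bayes assumption, the gain is at most roughly a squaring of the number of features.

**Theorem 2.** *Let $T$ be binary, let the features be independent given $T$, and let $0<\eta\le1/2$. Let $H$ be the set of features whose two conditional distributions have total variation distance greater than $\eta/\Lambda$. Then $\operatorname{cert}_r(\epsilon)\le\operatorname{acc}(H)+\eta$. Moreover, with $n:=\lceil2\Lambda^2\eta^{-2}\ln\eta^{-1}\rceil$,*

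$$\operatorname{acc}(q^d)\le\operatorname{cert}_r(\epsilon)\le\operatorname{acc}(n)+\eta.$$

The next example is a discrete version of the weak-feature task of [15].

**Example 2.** *Let $T$ be a fair bit, and let each of $N\ge10/\rho^2$ binary features independently agree with $T$ with probability $(1+\rho)/2$. A majority vote of $\lceil10/\rho^2\rceil$ features has accuracy above $0.99$, by Hoeffding's inequality.*

*Under contamination, the naive Bayes model with the true parameters has no robust instance once $\epsilon\ge2\rho$, since every ratio in (1) is then at least $\kappa(1-\rho)/(1+\rho)\ge1$. Other models do much better: $\operatorname{cert}_r(\epsilon)\ge0.99$ whenever $q^d\ge10/\rho^2$. On the other hand, $\operatorname{cert}_r(\epsilon)\le0.51$ whenever $\Lambda\rho\le0.01$, however large $N$ is. For fixed $r$ and $\rho\to0$, the transition therefore takes place at*

$$\epsilon=\Theta\!\left(\frac{\log\log(1/\rho)}{\log(1/\rho)}\right).$$

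### 4.2 Independent Features and Arbitrary Labels

We now let the label depend on the features in any way. The following junta theorem makes no assumption on how many instances are robust.

**Theorem 3.** *There is a constant $c_r$, depending only on $r$, with the following property. For every $r$-model and every $0<\eta\le1/2$, there is a set $J$ of features with*

$$|J|\le n:=\exp\!\big(c_r\,\lambda\,(\lambda+\ln\ln(2/\eta))\big)$$

*such that, for every distribution with independent features, some function $g$ satisfies*

$$\Pr[\mathbf Y\text{ is robust and }\hat c(\mathbf Y)\ne g(\mathbf Y_J)]\le\eta .$$

*Hence $\operatorname{cert}_r(\epsilon)\le\operatorname{acc}(n)+\eta$ for every task with independent features.*

The set $J$ does not depend on the numerical parameters of the model. The proof shows that two robust instances with different classes produce a region of disagreement around $C$ that has two properties. It contains a positive density of changed features, which makes large regions unlikely under random resampling. It also expands until it meets a changed feature, which forces small regions to meet $J$.

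In view of Theorems 1 and 2, one might expect that $\lambda^2$ can be replaced by $\lambda$. It cannot.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every sufficiently small $\epsilon$, there is a task with independent Boolean features and a Boolean label determined by them, for which*

$$\operatorname{cert}_3(\epsilon)\ge1-o(1)\qquad\text{and}\qquad\operatorname{acc}\big(2^{c\lambda^2}\big)\le\tfrac12+o(1)$$

*as $\epsilon\to0$. The model has only Boolean variables. In the MRF case all features are fair bits, and in the BN case there are additional constant features.*

Together, the two theorems give the best possible robustness for tasks that need many features. Fix $r$, and suppose that the features are independent and $\operatorname{acc}(n)\le0.6$. Then a certified accuracy of $0.9$ requires

$$\epsilon=O\!\left(\frac{\log\log n}{\sqrt{\log n}}\right),$$

and some such tasks attain this order. If every instance has to be robust, Theorem 1 gives the order $\log\log n/\log n$ instead.

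## 5 The Role of the Assumptions

The test of [7] requires the auxiliary variables to be stable too. For rectangular perturbations, this is not the cause of our limits. Call $\mathbf y$ *class-robust* if all MAP instantiations given $\mathbf y$, in all perturbed models that give $\mathbf y$ positive probability, have the same value $\hat c(\mathbf y)$ of $C$.

**Proposition 5.** *For rectangular perturbations, Theorems 1–4 remain true with "class-robust" in place of "robust".*

If each feature may meet the queried variables in up to $s$ factors, the upper bounds hold with $s\lambda$ in place of $\lambda$, including in the definitions of $d$ and $\Lambda$ (see the remark after Lemma 1).

Some restriction of each kind is needed in Theorem 3. With unbounded arity, one deterministic factor computes any function robustly. Section E shows that, for $\lambda>8$, the parity of arbitrarily many bits can be certified if the features may be dependent, or if they may occur in arbitrarily many factors.

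## 6 Conclusions

Redesigning a model can greatly increase the perturbation that its predictions tolerate. For $r$-models and independent features, however, a fixed perturbation level limits certified accuracy to what a bounded number of features can achieve, up to any fixed error. That number is $\exp(\Theta(\epsilon^{-2}\log^2\epsilon^{-1}))$ in the worst case.

The bounds are very large for small $\epsilon$, so they mainly describe how robustness scales with dimension. They concern the probability of being correct and robust, and do not contradict the high accuracy among robust instances observed in [7]. We leave open the constant in the exponent of Theorem 3, the quadratic gap in Theorem 2, and the case in which auxiliary variables are summed out.

---

# Supplementary Material

## A Two Lemmas

Two variables are *adjacent* if they occur in a common factor. For $p,p'\in[0,1]$ with $\ell(p)>0$, both perturbations satisfy

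$$\frac{u(p)}{\ell(p)}\ge\kappa\qquad\text{and}\qquad\frac{u(p')}{\ell(p)}\ge\frac{u(0)}{\ell(1)}=\kappa^{1-\lambda}.\tag{2}$$

The first lemma swaps two instantiations on part of a cluster of disagreement, a device familiar from disagreement percolation [5].

**Lemma 1.** *Let $\mathbf y,\mathbf y'$ be robust instances with $\hat c(\mathbf y)\ne\hat c(\mathbf y')$. There is a connected set $K\ni C$ of queried variables with the following properties, where $S$ is the set of features that occur in $F(K)$ and on which $\mathbf y$ and $\mathbf y'$ differ.*

*(a) $|F(K)|<\lambda|S|$. In particular, $S\neq\emptyset$.*

*(b) If $C\in U\subseteq K$ and no member of $S$ occurs in $F(U)$, then $|F(U)|<3\lambda\,|F(U)\cap F(K\setminus U)|$.*

*Proof.* Let $\mathbf x,\mathbf x'$ be the two MAP instantiations, and let $K$ be the connected component of $C$ in $D(\mathbf x,\mathbf x')$. Take $C\in U\subseteq K$, and obtain $\mathbf z,\mathbf z'$ from $\mathbf x,\mathbf x'$ by swapping their values on $U$. Applying (1) to both instances gives

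$$\prod_{f\in F(U)}\frac{u(\phi_f(\mathbf z,\mathbf y))\;u(\phi_f(\mathbf z',\mathbf y'))}{\ell(\phi_f(\mathbf x,\mathbf y))\;\ell(\phi_f(\mathbf x',\mathbf y'))}<1.$$

Let $B$ be the set of factors in $F(U)$ that contain a member of $S$ or of $K\setminus U$. On the variables of any other factor in $F(U)$, $(\mathbf z,\mathbf y)$ agrees with $(\mathbf x',\mathbf y')$, and $(\mathbf z',\mathbf y')$ agrees with $(\mathbf x,\mathbf y)$. By (2), such a factor contributes at least $\kappa^2$, while a factor in $B$ contributes at least $\kappa^{2-2\lambda}$. Hence $|F(U)|<\lambda|B|$.

This gives (b), even without the factor 3, which is included for Proposition 5. For $U=K$ we have $|B|\le|S|$, because each feature occurs in at most one factor of $F(K)$. This gives (a). $\square$

The last step is the only place where the upper bounds use condition 2 of an $r$-model. With $s$ occurrences per feature we have $|B|\le s|S|$, so the lemma holds with $s\lambda$ in place of $\lambda$.

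Call a set $S$ of features *linked* if there is a connected set $K\ni C$ of queried variables such that every member of $S$ occurs in $F(K)$ and $|F(K)|<\lambda|S|$. By Lemma 1, two robust instances with different classes differ on every member of some linked set.

**Lemma 2.** *There are at most $q^d$ linked sets of size one, and at most $\Lambda^t$ linked sets of size $t$.*

*Proof.* We define a random exploration that maintains a set $U$ of queried variables, initially empty. A variable is *seen* if it is $C$ or occurs in $F(U)$. Each of $t$ rounds starts at a uniformly chosen seen variable. While the current variable $v$ is a queried variable, the round proceeds as follows.

1. Choose uniformly one of the *new* factors, those in $F(\{v\})\setminus F(U)$.
2. Add $v$ to $U$.
3. Move to a uniformly chosen other variable of the chosen factor.

The round outputs the first feature that it reaches. The exploration aborts if a choice is impossible.

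Let $S$ be a linked set of size $t$, with witness $K$. Put $m:=|F(K)|$ and fix an ordering of $S$. We describe a run that outputs this ordering and keeps $U\subseteq K$.

To reach the next feature $Y$, take a shortest path $v_0,\dots,v_j=Y$ such that $v_0$ is seen and $v_0,\dots,v_{j-1}\in K$. Such a path exists because $C$ is seen and $K$ is connected. When $v_i$ is reached, any factor containing $v_i$ and $v_{i+1}$ is new. Otherwise $v_{i+1}$ would have been seen at the start of the round, or would be adjacent to some $v_{i'}$ with $i'<i$, and the path could be shortened. So the round can follow this path.

A move with $n\ge1$ new factors has probability at least $1/(nq)\ge q^{-n}$, since $q\ge2$. Over the whole run, the numbers $n$ sum to at most $m$. Each new factor adds at most $q$ seen variables, so at most $1+qm$ are ever seen. The run therefore has probability at least $(1+qm)^{-(t-1)}q^{-m}$, as the first round always starts at $C$.

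Different outputs are disjoint events. For $t=1$ we have $m\le d$, which proves the first claim. In general $m<\lambda t$, and each linked set has $t!$ orderings. So the number of linked sets is at most

$$\frac{(1+q\lambda t)^t\,q^{\lambda t}}{t!}\le\big(e(1+q\lambda)q^\lambda\big)^t=\Lambda^t.\qquad\square$$

Our constructions use a special case of (1). Suppose that all factors containing a queried variable are $\{0,1\}$-valued and equal to 1 at $(\mathbf x,\mathbf y)$, and that the other factors have positive lower values. Let $\operatorname{viol}(\mathbf z)$ be the number of factors that vanish at $(\mathbf z,\mathbf y)$. The product in (1) is then $\kappa^{|F(D(\mathbf x,\mathbf z))|-\lambda\operatorname{viol}(\mathbf z)}$, so $\mathbf y$ is robust if and only if

$$|F(D(\mathbf x,\mathbf z))|<\lambda\operatorname{viol}(\mathbf z)\qquad\text{for all }\mathbf z\ne\mathbf x.\tag{3}$$

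We call the variables in $D(\mathbf x,\mathbf z)$ *changed*, and the factors containing them *touched*.

## B Proof of Theorem 1

*Part 1.* If $\hat c$ depends on $Y_j$, then two instances that differ only on $Y_j$ have different classes. So $\{Y_j\}$ is linked, and Lemma 2 applies.

*Part 2.* Place the relevant features at the leaves of a rooted tree of height at most $d$, with at most $q$ children per node. The internal nodes are the queried variables. A non-root internal node records the tuple of features below it. The root is $C$ and records the value of the given function. Each internal node has a $\{0,1\}$-valued factor stating that its value is the one prescribed by its children. In the BN case these factors are deterministic tables, and every feature has a uniform table without parents. In the MRF case every feature gets a unary factor equal to 1.

Let $\mathbf x$ be the correct evaluation of the tree at $\mathbf y$, and let $\mathbf z\ne\mathbf x$. A changed node either violates its own factor or has a changed child. Every touched factor therefore lies on the path from some violated factor to the root, and such a path has at most $d<\lambda$ factors. This proves (3).

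*Part 3.* The case $N\le q^d$ follows from Part 2. Otherwise some $\{Y_j\}$ is not linked. Of two instances that differ only on $Y_j$, at most one is then both robust and correctly classified. Hence $\operatorname{cert}_r(\epsilon)\le1/2$, and a constant prediction attains this value. $\square$

## C Proof of Theorem 2

Fix an $r$-model and a value $\mathbf a$ of $\mathbf Y_H$. For $i\in\{0,1\}$, let $\mathbf Y^i$ equal $\mathbf a$ on $H$ and follow the distribution given $T=i$ elsewhere. Put

$$\pi_i:=\Pr[T=i,\mathbf Y_H=\mathbf a],\qquad \alpha_i:=\Pr[\mathbf Y^i\text{ is robust and }\hat c(\mathbf Y^i)=i].$$

Couple $\mathbf Y^0$ and $\mathbf Y^1$ independently across features, so that each feature differs with probability at most $\rho:=\eta/\Lambda$. If the events defining $\alpha_0$ and $\alpha_1$ both occur, the instances differ on a whole linked set. By Lemma 2,

$$\alpha_0+\alpha_1-1\le\sum_{t\ge1}(\Lambda\rho)^t\le2\eta.$$

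Since $\alpha_0,\alpha_1\le1$, it follows that

$$\pi_0\alpha_0+\pi_1\alpha_1\le\max(\pi_0,\pi_1)+2\eta\min(\pi_0,\pi_1).$$

Over all $\mathbf a$, the maxima sum to $\operatorname{acc}(H)$ and the minima sum to at most $1/2$. This proves the first claim, and also the upper bound in the second claim if $|H|\le n$.

If $|H|>n$, choose $n$ features from $H$. For each one, choose an event whose probability is larger by more than $\rho$ given $T=1$ than given $T=0$. Count how many of these events occur, and compare the count with the midpoint of its two conditional means. By Hoeffding's inequality, this classifier errs with probability at most $e^{-n\rho^2/2}\le\eta$. So $\operatorname{acc}(n)+\eta\ge1$, and the upper bound holds again.

The lower bound is Part 2 of Theorem 1. $\square$

## D Proof of Theorem 3

We first construct $J$. The weights used for this are a variant of personalized PageRank, whose relation to local expansion is studied in [2].

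**Lemma 3.** *Let $t\ge1$ be an integer and $V:=r\lambda t$. There is a set $J$ of at most $2rV^{1+24r\lambda\ln(8r)}$ features that meets $S$ whenever $(K,S)$ is as in Lemma 1 and $|S|\le t$.*

*Proof.* For a queried variable $v$ put $\deg v:=|F(\{v\})|$, and let $\operatorname{vol}U:=\sum_{v\in U}\deg v$. Note that $\operatorname{vol}U\le r|F(U)|$. Define $h$ on the queried variables by

$$h(v)\deg v=\mathbf 1[v=C]+\frac1{2r}\sum_{f\ni v}\ \sum_{v'\in f}h(v'),\tag{4}$$

where $v'$ ranges over the queried variables of $f$. For the vector $\mu(v):=h(v)\deg v$, this system has the form $\mu=\mathbf 1_C+A\mu$, where $A$ is nonnegative with column sums at most $1/2$. So it has a nonnegative solution with $\sum_v\mu(v)\le2$.

Put $\tau:=V^{-1-24r\lambda\ln(8r)}$, and let $J$ consist of the features adjacent to a queried variable with $h\ge\tau$. The degrees of these variables sum to at most $2/\tau$, so $|J|\le2r/\tau$.

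Now take $(K,S)$ with $|S|\le t$. By (a), $\operatorname{vol}K\le V$. Put $\gamma:=1/(12r\lambda)$. We grow a set $U$ with $C\in U\subseteq K$, together with an integer $\sigma$, maintaining

$$\operatorname{vol}U\ge(1+\gamma)^\sigma\qquad\text{and}\qquad\min_Uh\ge(8r)^{-\sigma}/V.\tag{5}$$

Start with $U=\{C\}$ and $\sigma=0$. This satisfies (5), because $h(C)\ge1/\deg C\ge1/V$.

Suppose that no member of $S$ occurs in $F(U)$. For $v\in K\setminus U$, let $n(v)$ be the number of factors of $F(U)$ that contain $v$. By (b),

$$\sum_{v\in K\setminus U}n(v)>\frac{|F(U)|}{3\lambda}\ge4\gamma\operatorname{vol}U.$$

For $j\ge1$ let

$$W_j:=\{v\in K\setminus U:\ 4^{-j}<n(v)/\deg v\le4^{1-j}\}.$$

Since $\sum_j2^{-j}=1$, some $j$ satisfies $\sum_{v\in W_j}n(v)\ge2^{-j}\cdot4\gamma\operatorname{vol}U$. For this $j$ we get $\operatorname{vol}W_j\ge2^j\gamma\operatorname{vol}U$. As $\gamma\le1$,

$$\operatorname{vol}(U\cup W_j)\ge(1+2^j\gamma)\operatorname{vol}U\ge(1+\gamma)^j\operatorname{vol}U.$$

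By (4), every $v\in W_j$ also satisfies

$$h(v)\ge\frac{n(v)}{2r\deg v}\min_Uh\ge(8r)^{-j}\min_Uh.$$

So replacing $U$ by $U\cup W_j$ and $\sigma$ by $\sigma+j$ preserves (5).

The set $U$ grows strictly inside $K$, so eventually some member of $S$ occurs in $F(U)$. At that point $(1+\gamma)^\sigma\le V$, and hence $\sigma\le2\gamma^{-1}\ln V=24r\lambda\ln V$. By (5), $\min_Uh\ge\tau$, so this member of $S$ lies in $J$. $\square$

We use the following form of reverse hypercontractivity, which follows from Corollary 1.9 and Theorem 1.14 of Mossel, Oleszkiewicz and Sen [14].

**Fact.** *Let $\mathbf Y$ have independent coordinates with finite ranges. Obtain $\mathbf Y'$ by selecting each coordinate independently with probability $\rho\in(0,1)$ and resampling the selected ones. If two sets $A_0,A_1$ both have probability at least $\delta$, then $\Pr[\mathbf Y\in A_0,\mathbf Y'\in A_1]\ge\delta^{4/\rho}$.*

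*Proof of Theorem 3.* Apply Lemma 3 with $t:=\lceil9\Lambda\log_2(2/\eta)\rceil$. Then $\ln V=O_r(\lambda+\ln\ln(2/\eta))$, which gives the bound on $|J|$.

Condition on $\mathbf Y_J=\mathbf a$. Order the classes by the conditional probability that the instance is robust with that class, and call these probabilities $\alpha_1\ge\alpha_2\ge\cdots$. Let $g(\mathbf a)$ be the first class. It suffices to show that $\sum_{i\ge2}\alpha_i\le\eta$.

Suppose not. Let $A_0$ and $A_1$ consist of the robust instances whose class has even and odd rank, respectively. Both sets have conditional probability at least $\eta/2$. Resample the features outside $J$ at rate $\rho:=1/(2\Lambda)$. By the Fact,

$$\Pr[\mathbf Y\in A_0,\mathbf Y'\in A_1]\ge(\eta/2)^{8\Lambda}.$$

On this event, Lemma 1 gives a linked set $S$ on which $\mathbf Y$ and $\mathbf Y'$ differ. All its members were resampled, so it avoids $J$. By Lemma 3, $|S|>t$. By Lemma 2, the event therefore has probability at most

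$$\sum_{i>t}(\Lambda\rho)^i=2^{-t}\le(\eta/2)^{9\Lambda},$$

a contradiction. The final claim follows because $\Pr[g(\mathbf Y_J)=T]\le\operatorname{acc}(n)$. $\square$

## E Proof of Theorem 4

By Ajtai, Komlós and Szemerédi [1], there is a constant $a$ such that any number $b\ge2$ of inputs can be sorted by a network with at most $a\log_2b$ layers of disjoint comparators. Put

$$k:=\Big\lfloor\frac{\lambda}{24a+15}\Big\rfloor,\qquad b:=2^{4k},\qquad w:=2^k,\qquad L:=k^2.$$

All asymptotics below refer to $k\to\infty$.

**The task.** The label is a threshold version of the tribes function [4]. There are $2^L$ blocks of $b$ fair bits. Let $B$ be the number of ones in a block, and put $G(m):=\Pr[B\ge m]$ and $p:=2^{-L}\ln2$. Let $\theta$ be the largest integer with $G(\theta)\ge p$. Set $T=1$ if and only if some block has more than $\theta$ ones.

Let $m_0:=b/2+k\sqrt b$. By Hoeffding's inequality, $G(m_0)\le e^{-2L}=o(p)$. So $\theta<m_0$ and $\theta+w\le b$ for large $k$. For $0\le m\le m_0+w$,

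$$\frac{\Pr[B=m+1]}{\Pr[B=m]}=\frac{b-m}{m+1}\ge1-O(k4^{-k}).$$

Thus $\Pr[B=m+w]\ge(1-O(k2^{-k}))\Pr[B=m]$, uniformly for $m<m_0$. Summing over $\theta\le m<m_0$ gives

$$(1-o(1))\,p\le G(\theta+w)\le G(\theta+1)<p.\tag{6}$$

Call an instance *clear* if no block has $\theta<B<\theta+w$. By (6), an instance fails to be clear with probability at most $2^L\cdot o(p)=o(1)$. Also $\Pr[T=0]=(1-G(\theta+1))^{2^L}\to1/2$.

A set $J$ of at most $2^{L/2}$ features meets at most $2^{L/2}$ blocks. Except with probability $2^{L/2}p=o(1)$, $T$ equals the label computed from the other blocks alone. That label is independent of $\mathbf Y_J$ and asymptotically unbiased. Hence $\operatorname{acc}(2^{L/2})\le1/2+o(1)$, and $L/2\ge c\lambda^2$ for a suitable $c>0$.

**The MRF.** All factors are $\{0,1\}$-valued constraints, of three kinds.

- *Sorters.* Each block is copied into layer 0 of a sorting network of depth $M\le4ak$. Each wire in each layer is a queried variable, with one constraint that defines it as a copy, an AND or an OR. Number the outputs so that output $m$ is 1 exactly when $B\ge m$.
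- *Ties.* Each block has a flag variable, with $w$ equality constraints tying it to the outputs $\theta+1,\dots,\theta+w$.
- *Tree.* The flags are the leaves of a complete binary tree of height $L$ with root $C$. A node at height $i\ge1$ must equal the OR of its children. This constraint is repeated $w_i$ times, where $w_i:=2^{\lfloor(L-i)/k\rfloor}$.

This is a 3-model. Note that $w_0=w$. Since each power of two occurs at most $k$ times among the $w_i$,

$$\sum_{i=j}^Lw_i\le2k\,w_j\qquad(0\le j\le L).\tag{7}$$

For a clear instance, some $\mathbf x$ satisfies all the constraints, and it has $C=T$. Take any $\mathbf z$, and let $v_{\rm sort},v_{\rm tie},v_{\rm tree}$ count its violated factors of each kind.

A layer of comparators does not increase the Hamming distance between Boolean vectors. The number of changed wires can therefore grow from one layer to the next only by the number of violated constraints in the new layer. So each layer, taken over all blocks, has at most $v_{\rm sort}$ changed wires. Each wire occurs in at most three factors, so changed wires touch at most $3(M+1)v_{\rm sort}$ factors.

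Let $n_0$ be the number of changed flags. Each tie of a changed flag is violated or contains a changed output wire, and different ties use different wires. Hence $w_0n_0\le v_{\rm tie}+v_{\rm sort}$. For $j\ge1$, let $n_j$ be the number of nodes at height $j$ that violate their constraint. Then $\sum_{j\ge1}w_jn_j=v_{\rm tree}$, and so

$$\sum_{j=0}^Lw_jn_j\le\operatorname{viol}(\mathbf z).$$

A changed internal node violates its constraint or has a changed child. So at most $n_0+\dots+n_i$ nodes at height $i$ are changed, and each occurs in at most $2w_i$ factors. By (7), the number of factors touched by changed tree nodes is at most

$$2\sum_{j=0}^Ln_j\sum_{i=j}^Lw_i\le4k\operatorname{viol}(\mathbf z).\tag{8}$$

Altogether,

$$|F(D(\mathbf x,\mathbf z))|\le R\operatorname{viol}(\mathbf z),\qquad R:=3(M+1)+4k\le(12a+7)k<\lambda/2.\tag{9}$$

For $\mathbf z\ne\mathbf x$ the left-hand side is positive, so $\operatorname{viol}(\mathbf z)\ge1$ and (3) holds. Every clear instance is thus robust and correctly classified.

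**The BN.** Give the bits uniform tables without parents. Use the defining constraint of each wire, one tie of each flag, and one copy of each OR constraint as deterministic tables. Replace the remaining constraints as follows.

- A tie becomes a new feature, a child of the two tied variables, that equals 1 exactly when they agree.
- A constraint $v=v_1\vee v_2$ becomes a new queried variable $v'$ with the deterministic table $v'=v_1\vee v_2$, together with a new feature that equals 1 exactly when $v=v'$.

In the task, the new features are constantly 1. This preserves independence and does not affect $\operatorname{acc}$. The BN is a 3-model, and $\mathbf x$ extends to an instantiation that satisfies all its deterministic tables.

Each original constraint has become a group of at most two tables, and a violated constraint gives a violated table in its group. A group can be touched without its original constraint being touched only if its variable $v'$ is changed. In that case the table of $v'$ is violated. Hence (9) holds with $2R<\lambda$ in place of $R$, and every clear instance is again robust. $\square$

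**The counterexamples of Section 5.** Use only the tree, with $k=1$, XOR in place of OR, and any height $L$. Tie each leaf to $w_0=2^L$ features that are exact copies of one fair bit, with independent bits for different leaves. The count (8) is unchanged, and it at most doubles in the BN version. So the parity of the $2^L$ bits is certified with probability one when $\lambda>8$, although fewer than $2^L$ features give accuracy $1/2$. Merging the copies of each bit gives the same conclusion for independent features that occur in many factors.

## F Proof of Proposition 5

Robust instances are class-robust, so the constructions carry over. The upper bounds use robustness only through Lemma 1. It therefore suffices to prove that lemma for class-robust instances $\mathbf y,\mathbf y'$ with different classes.

Put $\psi_f:=\phi_f+\epsilon$. The ratio of any two values of $\psi_f$ is at least $\kappa^{-\lambda}$. Let $\mathbf x'$ maximize

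$$\prod_f\psi_f(\cdot,\mathbf y)\,\psi_f(\cdot,\mathbf y').$$

By symmetry, we may assume that the value of $C$ in $\mathbf x'$ is not $\hat c(\mathbf y)$.

Define $\phi'_f$ to equal $\psi_f$ at the entry selected by $(\mathbf x',\mathbf y)$, and $\psi_f/\kappa$ at every other entry. By (2) we have $\ell(p)\le u(p)/\kappa\le u(p)$, so this is an allowed perturbation, and it is strictly positive. Let $\mathbf x$ be a MAP instantiation of the perturbed model given $\mathbf y$. Its class is $\hat c(\mathbf y)$. Let $K$ be the component of $C$ in $D(\mathbf x,\mathbf x')$, and define $S$ as in Lemma 1.

For $C\in U\subseteq K$, obtain $\mathbf z,\mathbf z'$ from $\mathbf x,\mathbf x'$ by swapping on $U$. The class of $\mathbf z$ is not $\hat c(\mathbf y)$, so $\mathbf z$ is strictly less probable than $\mathbf x$ in the perturbed model. Combining this with the choice of $\mathbf x'$ gives

$$\prod_{f\in F(U)}\left(\frac{\phi'_f(\mathbf z,\mathbf y)}{\phi'_f(\mathbf x,\mathbf y)}\right)^{2}\frac{\psi_f(\mathbf z',\mathbf y)\,\psi_f(\mathbf z',\mathbf y')}{\psi_f(\mathbf x',\mathbf y)\,\psi_f(\mathbf x',\mathbf y')}<1.$$

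For every $f\in F(U)$ we have $\phi'_f(\mathbf x,\mathbf y)=\psi_f(\mathbf x,\mathbf y)/\kappa$, so every factor contributes at least $\kappa^{-4\lambda}$. A factor outside $F(K\setminus U)$ contributes exactly

$$\kappa^2\,\frac{\psi_f(\mathbf x',\mathbf y)\,\psi_f(\mathbf x,\mathbf y')}{\psi_f(\mathbf x,\mathbf y)\,\psi_f(\mathbf x',\mathbf y')}.$$

This equals $\kappa^2$ if the factor contains no member of $S$, and is at least $\kappa^{2-2\lambda}$ otherwise.

Taking $U=K$ gives (a). For $U$ as in (b), put $m:=|F(U)\cap F(K\setminus U)|$. Then $2(|F(U)|-m)-4\lambda m<0$, so $|F(U)|<(2\lambda+1)m\le3\lambda m$. $\square$
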